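# A Short Proof that Stable Clustering with Penalties Is Tractable in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Khodamoradi, Mansouri and Zilles (2025) showed that $(1+\varepsilon')$-stable instances of $k$-Means with penalties can be solved exactly in polynomial time in doubling metrics, even when the optimum is not unique. Their proof imports the structure theorem behind the local search approximation scheme for $k$-Means. We give a short proof that uses no external result. It rests on one geometric fact: two solutions can be cut at random into small swaps so that, after any one swap, a data point is in expectation served almost as well as by the worse of the two solutions.

## 1 Introduction

Clustering objectives such as $k$-Means and $k$-Median are NP-hard to optimize, and yet local search does well on them in practice. One explanation is that the instances of interest are *stable*: small changes to the distances do not create new optimal solutions.

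Bilu and Linial (2012) proposed this notion for Max-Cut, and Awasthi, Blum and Sheffet (2012) brought it to centre-based clustering. Cohen-Addad and Schwiegelshohn (2017) proved that local optima of $k$-Median are globally optimal when the stability factor exceeds 3. In doubling metrics, Friggstad, Khodamoradi and Salavatipour (2019) showed that any constant factor above 1 suffices, and that local search then finds the unique optimum in polynomial time. Khodamoradi, Mansouri and Zilles (2025) extended this to penalties and to multiple optima.

The last two results take their geometric content from the analysis of Friggstad, Rezapour and Salavatipour (2019). That analysis filters both solutions down to proxy centres and builds two families of pairs on the proxies. It then partitions the centres at random and reroutes the data points by a case analysis. Other approximation schemes are known (Cohen-Addad, Klein and Mathieu, 2019; Cohen-Addad, Feldmann and Saulpic, 2021), but their guarantees allow an error proportional to the whole cost, which is too coarse for exact recovery.

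### 1.1 Our Contribution

We give a self-contained proof of the main algorithmic result of Khodamoradi et al. (2025), their Theorem 2. Their Theorem 1 is the case of infinite penalties.

**Theorem 1 (Exact Solution of Stable $k$-Means with Penalties).** *For all fixed $d$ and $\varepsilon'>0$, a polynomial-time algorithm finds an optimum of every $(1+\varepsilon')$-stable instance of $k$-Means with penalties in a metric of doubling dimension at most $d$.*

The proof is simpler than the existing one in three ways.

- **No filtering or proxies.** The centres that must be swapped together are given by an arbitrary maximal matching. We take ordinary nets, and only after the random partition.
- **No geometric rerouting cases.** We compare each swap with the *worse* of the two solutions at each data point. A single inequality then covers all reassignments, and it survives truncation by a penalty.
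- **No "nearly-good" solutions.** Stability bounds the error term directly by a multiple of the optimality gap, so the gap shrinks in every iteration. The two four-way splits of the data points in the earlier proof disappear.

Several ingredients are borrowed. The algorithm and the final iteration count are those of Friggstad, Khodamoradi and Salavatipour (2019). So is the perturbation of the distances, which goes back to Cohen-Addad and Schwiegelshohn (2017). The perturbation of the penalties is from Khodamoradi et al. (2025). The plan of keeping certain pairs together, sparsifying, cutting at random by scale and location, and balancing the pieces is due to Friggstad, Rezapour and Salavatipour (2019). Lemmas 4 and 5 use standard arguments, credited where they appear.

## 2 Preliminaries

Let $(V,\delta)$ be a metric space in which every ball can be covered by $2^d$ balls of half its radius, where $d$ is a positive integer. A *$\tau$-net* of a finite set $Q$ is a maximal subset whose pairwise distances exceed $\tau$. Every point of $Q$ is within $\tau$ of the net. For $\mu\ge1$, a ball of radius $\mu\tau$ can be covered by $2^{d\lceil\log_2 2\mu\rceil}$ balls of radius $\tau/2$, so

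$$\text{a ball of radius }\mu\tau\text{ contains at most }(4\mu)^d\text{ points of a }\tau\text{-net.}\tag{1}$$

An instance consists of $n$ data points $X\subseteq V$, a finite set of candidate centres $C\subseteq V$, penalties $p:X\to[0,\infty]$ and an integer $k$. A solution is a set $S\subseteq C$ of size $k$, and

$$c_j(S)=\min\{\delta(j,S)^2,\,p(j)\},\qquad \operatorname{cost}(S)=\sum_{j\in X}c_j(S).$$

As in the earlier work, squared distances and finite penalties are rational inputs, which we scale to integers. Let $\Delta=\max_{j\in X,\,i\in C}\delta(j,i)^2$.

An *$\alpha$-perturbation* replaces the distances between data points and centres by any $\delta'$ with $\delta\le\delta'\le\alpha\delta$, and the penalties by any $p'$ with $p\le p'\le\alpha^2p$. Following Khodamoradi et al. (2025), an instance is *$\alpha$-stable* if every optimum of every $\alpha$-perturbation is an optimum of the original instance. As in their proof, $\delta'$ need not be a metric, and it need not be symmetric on $X\cap C$. Appendix A shows that Theorem 1 remains true if only symmetric perturbations are allowed.

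## 3 A Polynomial Algorithm for Stable Clusterings

We analyse local search with best improvement. The constant $\rho$ is fixed in Section 3.2.

> **Algorithm 1: $\rho$-Swap Local Search**
>
> 1. Start from any solution $S$.
> 2. Find a cheapest solution $S'$ with $|S\setminus S'|\le\rho$.
> 3. If $\operatorname{cost}(S')<\operatorname{cost}(S)$, set $S\gets S'$ and go to step 2. Otherwise return $S$.

Let $A,B\subseteq V$ be disjoint, nonempty, finite sets of equal size. They will be the centres to close and the centres to open. Define

$$h(x)=\max\{\delta(x,A),\,\delta(x,B)\}\qquad(x\in V).$$

The function $h$ is positive and 1-Lipschitz. For $x\in A\cup B$, it is the distance from $x$ to the opposite set.

A partition $\pi$ of $A\cup B$ is *balanced* if $|T\cap A|=|T\cap B|$ for every part $T$. For such a partition and $j\in V$, let $\lambda_j\ge1$ be the least number such that

> some part contains a point of $A$ and a point of $B$, both within distance $\lambda_jh(j)$ of $j$.

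Whichever part is swapped, one of these two points is open afterwards. Therefore

$$\delta(j,A\triangle T)\le\lambda_jh(j)\qquad\text{for all }T\in\pi.\tag{2}$$

**Theorem 2 (Random Partition).** *For every $d$ and $\varepsilon\in(0,1)$ there is a $\rho$ with the following property. For all $A,B$ as above, there is a random balanced partition of $A\cup B$ into parts of size at most $\rho$ such that $\mathbf E[\lambda_j^2]\le1+\varepsilon$ for every $j\in V$.*

### 3.1 Partitioning the Centres

Call $x,y\in A\cup B$ *$t$-close* if $\delta(x,y)\le t\min\{h(x),h(y)\}$. Let $M$ be any maximal matching among the 2-close pairs of $A\times B$. We call the two points of a pair in $M$ *partners*. Partners will never be separated, and the first lemma shows that this keeps $\lambda_j$ bounded.

**Lemma 3.** *For every $x\in A\cup B$, some pair of $M$ has both its points within $3h(x)$ of $x$.*

*Proof.* We use induction on $h(x)$. Let $y$ be a nearest point to $x$ in the opposite set, so $h(y)\le\delta(x,y)=h(x)$. If $h(y)<h(x)/2$, the pair found for $y$ lies within $h(x)+3h(y)\le3h(x)$ of $x$. Otherwise $x$ and $y$ are 2-close, and by maximality some pair of $M$ contains one of them. That pair is 2-close, so its length is at most $2h(x)$, and it lies within $3h(x)$ of $x$. ∎

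The second lemma combines a random shift of the scales with ball carving at a random radius (see Gupta, Krauthgamer and Lee, 2003).

**Lemma 4.** *Let $m\ge2$ be an integer and $\Lambda=8^{d+1}m^2(m+1)^m$. There is a random partition of $A\cup B$ into classes such that points of the same class are $\Lambda$-close, and any two $m$-close points are separated with probability at most $2/m$.*

*Proof.* Choose $\theta\in\{0,\dots,m-1\}$ uniformly. The *level* of $x$ is the largest number $\ell\le h(x)$ of the form $(m+1)^i$ with $i\in\mathbb Z$ and $i\equiv\theta\pmod m$. Thus $\ell\le h(x)<(m+1)^m\ell$.

For each level $\ell$, put $r=\Lambda\ell/4$, fix an ordered $r$-net of the points of that level, and choose $R\in[r,2r]$ uniformly. Send each point of the level to the first net point within distance $R$. The points sent to one net point form a class. Its diameter is at most $4r=\Lambda\ell$, so its points are $\Lambda$-close.

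Let $x,y$ be $m$-close with $h(x)\le h(y)$. Then $h(y)\le(m+1)h(x)$, so the interval $(h(x),h(y)]$ contains at most one power of $m+1$. Hence their levels differ with probability at most $1/m$.

Now fix a $\theta$ for which both have level $\ell$. They can be separated only if $R$ lies between $\delta(z,x)$ and $\delta(z,y)$ for some net point $z$. Such a $z$ is within $2r$ of $x$ or $y$, which by (1) leaves at most $2\cdot8^d$ candidates. The probability is therefore at most

$$2\cdot8^d\,\frac{\delta(x,y)}{r}\le2\cdot8^d\,\frac{m(m+1)^m\ell}{\Lambda\ell/4}=\frac1m.\qquad∎$$

The third lemma is Steinitz's classical rearrangement argument in dimension one.

**Lemma 5.** *A finite list of integers in $[-b,b]$ with sum zero can be split into zero-sum groups of at most $2b+1$ terms.*

*Proof.* Split the list into as many nonempty zero-sum groups as possible. Order each group by taking a nonpositive term when the running sum is nonnegative, and a positive term otherwise. This is possible because the unused terms cancel the running sum. The sums of the nonempty prefixes lie in $[-b,b]$. They are distinct, since otherwise the group could be split further. ∎

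**Proof of Theorem 2.** Take the classes of Lemma 4 with $m=\lceil304/\varepsilon\rceil$. From each class, remove the points whose partner is in another class. In each nonempty set $Q$ that remains, choose a $\tau$-net with $\tau=\min_{x\in Q}h(x)/m$. This net, together with the partners of its points, is a subset of $Q$ that we call a *block*. Every pair of $M$ outside these blocks is a block of its own, and so is every point still left over.

The blocks partition $A\cup B$ and separate no partners. Each $Q$ lies in a ball of radius $m\Lambda\tau$, so by (1) every block has at most $b=2(4m\Lambda)^d$ points. Apply Lemma 5 to the numbers $|P\cap A|-|P\cap B|$, one for each block $P$, and merge the blocks of each group. This gives a balanced partition whose parts have size at most $\rho=b(2b+1)$.

Fix $j\in V$, and let $s\in A$ and $o\in B$ be nearest to $j$. Both are within $h(j)$ of $j$, so $h(s),h(o)\le\delta(s,o)\le2h(j)$. By Lemma 3, we always have

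$$\lambda_j\le1+\frac{3\min\{h(s),h(o)\}}{h(j)}\le7.\tag{3}$$

If $s$ and $o$ are not $m$-close, the minimum in (3) is less than $2h(j)/m$, and so $\lambda_j\le1+6/m$.

If they are $m$-close, apply Lemma 4 to $\{s,o\}$ and to the at most two pairs of $M$ containing $s$ or $o$. With probability at least $1-6/m$, none of these is separated, so $s$ and $o$ lie in the same set $Q$. The net of $Q$ then has a point within $\tau$ of $s$ and a point within $\tau$ of $o$. Since $\tau<\min\{h(s),h(o)\}$, the first is in $A$ and the second is in $B$. Since $\tau\le2h(j)/m$, we get $\lambda_j\le1+2/m$.

In both cases $\mathbf E[\lambda_j-1]\le2/m+6\cdot6/m=38/m$. By (3), $\lambda_j^2-1\le8(\lambda_j-1)$, so $\mathbf E[\lambda_j^2]\le1+304/m\le1+\varepsilon$. ∎

### 3.2 Stable $k$-Means with Penalties

Fix a solution $S$. For each $j\in X$, fix a nearest centre $\sigma(j)\in S$, and call $j$ *served* if $\delta(j,S)^2<p(j)$. Given a second solution $O$, let

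$$Y=\{j\in X:\ j\text{ is served and }\sigma(j)\notin O\}.$$

We first show that the swaps together gain the full difference in cost between $S$ and $O$, up to an error on $Y$.

**Lemma 6.** *Let $O\ne S$, and let $\pi$ be a balanced partition for $A=S\setminus O$ and $B=O\setminus S$. Put $e_j=(\lambda_j^2-1)(c_j(S)+c_j(O))$ for $j\in Y$, and $e_j=0$ otherwise. Then, for every $j\in X$,*

$$\sum_{T\in\pi}\big(c_j(S\triangle T)-c_j(S)\big)\le c_j(O)-c_j(S)+e_j.$$

*Proof.* Let $o\in O$ be nearest to $j$. We claim that

$$c_j(S\triangle T)\le\max\{c_j(S),c_j(O)\}+e_j\qquad\text{for all }T\in\pi.\tag{4}$$

This is clear if $j$ is not served, because then $c_j(S)=p(j)$. It is also clear if $\sigma(j)$ or $o$ lies in $S\cap O$, because that centre stays open. Otherwise $j\in Y$ and $h(j)=\max\{\delta(j,S),\delta(j,O)\}$. Then (2) gives

$$c_j(S\triangle T)\le\lambda_j^2\min\{h(j)^2,p(j)\}=\lambda_j^2\max\{c_j(S),c_j(O)\},$$

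which proves (4).

Only a part containing $\sigma(j)$ can contribute a positive term to the sum. If $c_j(O)\ge c_j(S)$, the lemma therefore follows from (4). If $c_j(O)<c_j(S)$, then $o\in B$, and the part containing $o$ contributes at most $c_j(O)-c_j(S)$. By (4), the other parts contribute at most $e_j$ in total. ∎

Stability is used only to bound this error.

**Lemma 7.** *Suppose the instance is $\alpha$-stable, and let $\gamma=\alpha^2-1>0$. For every solution $S$ there is an optimum $O$ such that*

$$\sum_{j\in Y}\big(c_j(S)+c_j(O)\big)\le(1+2/\gamma)\,g,\qquad\text{where }g=\operatorname{cost}(S)-\operatorname{cost}(O).$$

*Proof.* Multiply $\delta(j,i)$ by $\alpha$ whenever $i\ne\sigma(j)$, and multiply $p(j)$ by $\alpha^2$ whenever $j$ is served. Write $c'_j$ for the perturbed costs, and note that $c'_j(S)=c_j(S)$. Let $O$ be an optimum of the perturbed instance. By stability, it is also an optimum of the original one.

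For $j\in Y$, the penalty and all distances to $O$ were scaled, so $c'_j(O)=(1+\gamma)c_j(O)$. Hence

$$\sum_{j\in X}c_j(O)+\gamma\sum_{j\in Y}c_j(O)\le\sum_{j\in X}c'_j(O)\le\sum_{j\in X}c_j(S),\tag{5}$$

which gives $\sum_{j\in Y}c_j(O)\le g/\gamma$.

A point $j\notin Y$ either pays its penalty in $S$ or has $\sigma(j)\in O$, so $c_j(O)\le c_j(S)$. Thus $\sum_{j\in Y}(c_j(S)-c_j(O))\le g$. Adding twice the previous bound proves the lemma. ∎

**Proof of Theorem 1.** Let $\alpha=1+\varepsilon'$, $\gamma=\alpha^2-1$ and $\varepsilon=\gamma/(2\gamma+4)$. Run Algorithm 1 with the $\rho$ of Theorem 2.

Suppose that the current solution $S$ exceeds the optimal cost by $g>0$. Take $O$ from Lemma 7, and take $\pi$ from Theorem 2 for $S\setminus O$ and $O\setminus S$. Summing Lemma 6 over all data points gives

$$\mathbf E\sum_{T\in\pi}\big(\operatorname{cost}(S\triangle T)-\operatorname{cost}(S)\big)\le-g+\varepsilon(1+2/\gamma)\,g=-g/2.$$

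There are at most $k$ parts, so some swap of at most $\rho$ centres lowers the cost by at least $g/(2k)$. Each iteration therefore multiplies the gap by at most $1-1/(2k)$.

The gap is an integer and is initially at most $n\Delta$, so it is zero once more than $2k\ln(n\Delta)$ iterations have passed. This number is polynomial in the input length, and each iteration examines $|C|^{O(\rho)}$ solutions. ∎

The same proof covers $k$-Median with penalties. Replace the squares in the definitions and in this subsection by first powers, and use $\lambda_j\le\lambda_j^2$.

## 4 Conclusion

Exact recovery for stable instances, with penalties and multiple optima, follows from one random partition and one perturbation.

Khodamoradi et al. (2025) also prove hardness results, which are independent of Theorem 1 and are not our subject. We note only that the first of them, their Theorem 3, needs no stability analysis. They call an instance $(\alpha,\beta)$-stable if every perturbed optimum can be matched to every original optimum with total distance at most $\beta$. Any $k$-Median instance has this property once its distances and penalties are shrunk by a common factor so that $k\cdot\operatorname{diam}(C)\le\beta$. Their Theorem 3 thus follows from the result on which they build: under ETH, $k$-Median with penalties in $\mathbb R^2$ has no $f(k)n^{o(\sqrt k)}$-time algorithm (Cohen-Addad, de Mesmay, Rotenberg and Roytman, 2018, Theorem 6.2).

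We have not optimized the swap size. Our proof gives $\rho=2^{O(d^2)}\varepsilon^{-O(d/\varepsilon)}$, while the earlier papers state $d^{O(d)}\varepsilon^{-O(d/\varepsilon)}$.

**Open Problem:** For fixed $d$, do swaps of size polynomial in $1/\varepsilon'$ suffice to solve $(1+\varepsilon')$-stable instances exactly?

## Appendix A: Symmetric Perturbations

If $X$ and $C$ overlap, the perturbation used in Lemma 7 and in the earlier proofs may fail to be symmetric. We show that Theorem 1 holds, with swaps of size $2\rho$, even if stability is assumed only for symmetric $\delta'$. Section 3 does not depend on this appendix. Stability is preserved when $\alpha$ decreases, so we may assume $\alpha\le2$.

**The perturbation.** Let $S$ have optimality gap $g>0$. Keep the length of each unordered pair $\{j,\sigma(j)\}$ with $j$ served, and multiply all other distances by $\alpha$. Perturb the penalties as in Lemma 7. Again $c'_j(S)=c_j(S)$, and a perturbed optimum $O$ is an optimum of the original instance. Put $A=S\setminus O$, $B=O\setminus S$ and

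$$Z=\{j\in Y:\ c'_j(O)<\alpha^2c_j(O)\}.$$

**The exceptional pairs.** For $j\in Z$, the cost $c'_j(O)$ is attained at a centre $j^*\in O$ whose distance to $j$ was kept. Write $w_j=\delta(j,j^*)^2=c'_j(O)$. Since $\sigma(j)\notin O$, the centre $j^*$ must itself be a served data point with $\sigma(j^*)=j\ne j^*$.

It follows that $j\in A$, that $j^*\in B$, and that the pairs $\{j,j^*\}$ are disjoint. They are 2-close, because $h(j^*)^2=w_j<\alpha^2c_j(O)\le4h(j)^2$. We choose the maximal matching $M$ to contain them.

**The other points.** Let $X_0$ be the set of data points outside these pairs, and let $g_0=\sum_{j\in X_0}(c_j(S)-c_j(O))$. A pair $\{j,j^*\}$ pays $w_j$ in total under $S$, and also under $O$ in the perturbed instance. So (5) holds with $X_0$ and $Y\cap X_0$ in place of $X$ and $Y$, and so does the rest of the proof of Lemma 7.

In particular $g_0\ge0$. As in the proof of Theorem 1, the expected change in the cost of $X_0$, summed over all swaps, is at most $-g_0/2$. The rest of the gap is

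$$g-g_0=\sum_{j\in Z}\big(w_j-c_j(O)\big),$$

a sum of at most $k$ nonnegative terms.

**The improving swap.** If $Z\ne\emptyset$, take the $j\in Z$ with the largest term. If its nearest centre in $O$ lies in another part, merge that part with the part containing $j$. Merging increases none of the values $\lambda_i$, so the bound for $X_0$ still holds.

Every swap leaves one point of each exceptional pair open, so no such pair ever pays more than it does in $S$. The swap containing the chosen $j$ lowers the payment of $\{j,j^*\}$ from $w_j$ to at most $c_j(O)$. The expected total change is therefore at most

$$-\frac{g_0}{2}-\frac{g-g_0}{k}\le-\frac{g}{2k}.$$

Some swap of at most $2\rho$ centres thus gains at least $g/(2k^2)$, and Algorithm 1 reaches an optimum within $O(k^2\log(n\Delta))$ iterations. ∎
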